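\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{A Local Pair Correlation Factor and the Instance-by-Instance\\ Sample Complexity of Uniform Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many samples does it take to learn the means of a given uniform mixture of $k$ unit-variance Gaussians on the line? Aryan gave an upper bound in terms of the Pair Correlation Factor, with a prefactor that is super-exponential in $k$ and grows with the spread of the means.

We introduce a \emph{local} pair correlation factor $\LL$ and show that $O(k\log k\cdot\epsilon^{-2}\LL^{-2})$ samples give precision $\epsilon$. The constants are absolute, and the means need be neither bounded nor separated. For every configuration of means and every $\epsilon\le1/5$ below a fifth of the minimum gap, we prove a matching lower bound, up to the logarithm and an absolute dilation of the distances in $\LL$.

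We also give an algorithm whose running time, in this range, is polynomial in the optimal sample complexity of the instance. For $k$ random means of unit density, the sample complexity turns out to be $k^{3+o(1)}\epsilon^{-2}$.
\end{abstract}

\section{Introduction}
Let $k\ge2$ and let $\mu=(\mu_1\le\dots\le\mu_k)$ be real numbers. We observe i.i.d.\ samples $X_1,\dots,X_n$ from the uniform spherical mixture
\[
\Gamma_\mu=\frac1k\sum_{m=1}^k\mathcal N(\mu_m,1),
\]
and we wish to recover $\mu$. Vectors of means are always sorted. We write $\|\mu-\nu\|=\max_m|\mu_m-\nu_m|$ and $g_{\min}=\min_m(\mu_{m+1}-\mu_m)$.

\begin{defn}
An algorithm \emph{learns $\mu$ with precision $\epsilon$ and confidence $1-\delta$} if, on samples from $\Gamma_\mu$, its output satisfies $\|\hat\mu-\mu\|<\epsilon$ with probability at least $1-\delta$.
\end{defn}

Throughout, a precision $\epsilon$ lies in $(0,1]$ and $0<\delta\le1/8$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\phi$ is the standard normal density.

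\subsection{Main Contribution}
To speak of the difficulty of one particular mixture, we use the usual local minimax formulation.

\begin{defn}[Local Sample Complexity]
Let $n^*(\mu,\epsilon)$ be the least $n$ for which some algorithm, possibly tailored to $\mu$, learns every $\nu$ with $\|\nu-\mu\|\le2\epsilon$ from $n$ samples, with precision $\epsilon$ and confidence $7/8$.
\end{defn}

Aryan~\cite{Ar} proposed that the difficulty of estimating $\mu_m$ is governed by the Pair Correlation Factor (PCF)
\[
\mathcal P(\mu_m)=\prod_{j\ne m}|\mu_m-\mu_j|.
\]
The main theorem of \cite{Ar} concerns a centered mixture of total variance $\sigma^2$. It states that, for $n$ large enough, with probability $1-\delta$ the method of moments returns a point whose distance from $\mu_m$ is at most
\begin{equation}\label{aryan}
\frac{A_m}{\mathcal P(\mu_m)}\sqrt{\frac{\log(1/\delta)}n},
\qquad A_m=k^2(1+\mu_m^2)^{k/2}(2\sigma)^ke^{k^2/(2\sigma^2)}.
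\end{equation}
For $k$ means spaced one unit apart, this bound asks for $k^{\Omega(k)}\epsilon^{-2}$ samples to learn them all. We will see that $O(k\log k\cdot\epsilon^{-2})$ are enough.

The reason is that only an initial part of the product $\mathcal P(\mu_m)$ matters, and that the $j$-th nearest neighbor should be measured on the scale $\sqrt j$. With this change, $A_m$ can be replaced by $C\sqrt{k\log k}$ (Theorem~\ref{upper}). The same quantity gives a lower bound at every configuration (Theorem~\ref{lower}), and it controls the running time of an explicit algorithm (Theorem~\ref{fast}).

\medskip
\textbf{Outline of the Paper.} We recall the background in \S1.2 and state the theorems in \S1.3. Section~2 draws their consequences, compares them with earlier work, and lists what is left open. Sections~3 and~4 prove the upper bound, Section~5 proves the lower bound, and Section~6 presents the algorithm. Section~7 proves the corollaries.

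\subsection{Historical Background}
Estimating mixture parameters from moments goes back to Pearson~\cite{Pea}. Polynomial learnability for fixed $k$ was established in \cite{KMV,MV,BS}, and Hardt and Price~\cite{HP} found tight bounds for $k=2$. For location mixtures with unknown weights, the minimax rate $n^{-1/(4k-2)}$ and its local versions are due to Heinrich and Kahn~\cite{HK} and to Wu and Yang~\cite{WY}.

Besides \cite{Ar}, the work closest to ours is that of Hundrieser, Manole, Litskevich and Munk~\cite{HMLM}, on Poisson deconvolution and Gaussian mixtures with uniform weights. They obtain the minimax rate $n^{-1/(2k)}$, and local rates that involve a product of distances between clusters. Their constants depend on $k$ and on a compact set containing the means.

\subsection{Local pair correlation and sample complexity}
Fix $m$, and let $d_1\le\dots\le d_{k-1}$ be the distances from $\mu_m$ to the other means.

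\begin{defn}[Local PCF]
For $a>0$ and $\epsilon\ge0$, set
\[
\LL_{a,\epsilon}(\mu_m)=\min_{0\le r<k}\ \prod_{j=1}^r\frac{a\max(d_j,\epsilon)}{\sqrt j},
\qquad \LL_{a,\epsilon}(\mu)=\min_m\LL_{a,\epsilon}(\mu_m).
\]
We abbreviate $\LL_{a,0}$ to $\LL_a$.
\end{defn}

The empty product shows that $\LL_{a,\epsilon}\le1$. The local PCF is nondecreasing in $a$ and in $\epsilon$, and it equals $\LL_a$ when $\epsilon\le g_{\min}$. The parameter $a$ is a dilation, since $\LL_a(\mu)=\LL_1(a\mu)$. If $r\ge1$ attains the minimum, then the last factor is at most $1$, so
\begin{equation}\label{last}
\max(d_r,\epsilon)\le\sqrt r/a.
\end{equation}

\begin{theorem}\label{upper}
There are absolute constants $a\in(0,1)$ and $C$, and an estimator $\hat\mu$ that uses only $k$ and the samples, with the following property. For every $\mu$, $n$ and $\delta$, with probability at least $1-\delta$, both statements below hold for all $\epsilon\in(0,1]$.
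\begin{enumerate}
\item[(i)] We have $\min_j|\hat\mu_j-\mu_m|<\epsilon$ for every $m$ such that
\begin{equation}\label{main}
n\ge\frac{Ck\log(k/\delta)}{\epsilon^2\,\LL_{a,\epsilon}(\mu_m)^2}.
\end{equation}
\item[(ii)] If \eqref{main} holds for all $m$, then $\|\hat\mu-\mu\|<\epsilon$.
\end{enumerate}
\end{theorem}

\begin{Rem}
In the form of \eqref{aryan}, part (i) bounds the error at $\mu_m$ by
\[
\frac{C}{\LL_a(\mu_m)}\sqrt{\frac{k\log(k/\delta)}n}
\]
whenever this is at most $1$. Neither $\sigma$ nor $|\mu_m|$ appears. This bound never exceeds $C^k$ times \eqref{aryan} (see the Appendix). It is smaller by a factor $k^{\Omega(k)}$ at the extreme means of the unit-spaced example, and by an unbounded factor for fixed $k$ as $\sigma\to\infty$. Unlike \eqref{aryan}, condition \eqref{main} also covers coinciding means.
\end{Rem}

\begin{theorem}\label{lower}
Let $\mu$ be arbitrary.
\begin{enumerate}
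\item[(i)] If $\epsilon\le\min(1,g_{\min})/5$, there is $\nu$ with $\|\nu-\mu\|=2\epsilon$ such that learning both $\mu$ and $\nu$ with precision $\epsilon$ and confidence $1-\delta$ requires
\[
n\ge\frac{ck\log(1/\delta)}{\epsilon^2\,\LL_4(\mu)^2}.
\]
\item[(ii)] For any $\epsilon\in(0,1]$, let $r$ attain the minimum defining $\LL_{8,\epsilon}(\mu)$. There are $\mu',\nu$ within $2\epsilon$ of $\mu$ such that learning both with precision $\epsilon/(8r+8)$ and confidence $1-\delta$ requires
\[
n\ge\frac{ck\log(1/\delta)}{\epsilon^2\,\LL_{8,\epsilon}(\mu)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{Rem}\label{fixedk}
In (ii) we have $r<k$ and $\LL_{4,\epsilon}(\mu)\le2^{-r}$. So the loss in precision is at most logarithmic in the sample size of Theorem~\ref{upper}(ii). For fixed $k$, the quantity $\LL_{a,\epsilon}(\mu_m)$ is comparable to $\prod_j\min(1,\max(d_j,\epsilon))$. The two theorems then match at every $\mu$ and every scale $\epsilon$, up to constants depending on $k$ alone.
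\end{Rem}

The estimator of Theorem~\ref{upper} solves a non-convex minimization problem. At a polynomial cost in samples, it can be replaced by an efficient one. We count operations on real numbers, including rounding and elementary functions.

\begin{theorem}\label{fast}
There is an algorithm which, given $k$, $\epsilon$ and the samples, learns $\mu$ with precision $\epsilon$ and confidence $1-\delta$, in $n^{O(1)}$ operations, whenever
\begin{equation}\label{fastn}
n\ge C(k/\epsilon)^4\log^2(1/\delta)+\big(2/\LL_{20,\epsilon}(\mu)\big)^C.
\end{equation}
\end{theorem}

\section{How These Results Improve on Prior Work}
The first corollary collects the three theorems.

\begin{corollary}\label{char}
For every $k$, every $\mu$ and every $\epsilon\le\min(1,g_{\min})/5$,
\[
\frac{ck}{\epsilon^2\LL_4(\mu)^2}\le n^*(\mu,\epsilon)\le\frac{Ck\log k}{\epsilon^2\LL_{a/5}(\mu)^2},
\qquad
n^*(\mu,\epsilon)\le\Big(\frac{k}{\epsilon\LL_4(\mu)}\Big)^C,
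\]
with $a$ as in Theorem~\ref{upper}. The algorithm of Theorem~\ref{fast} learns $\mu$ with precision $\epsilon$ and confidence $7/8$ using $(2n^*(\mu,\epsilon))^C$ samples and operations.
\end{corollary}

In this range of $\epsilon$, a family of mixtures therefore has sample complexity polynomial in $k/\epsilon$ exactly when $1/\LL_4$ is polynomial in $k/\epsilon$. When that happens, it can also be learned in polynomial time.

Our bounds add to the known ones even for fixed $k$. The result of \cite[Theorem 3]{HMLM} on approaching clusters, stated for their Poisson model, needs the clusters to be separated by about $n^{-1/(4k(k+1))}$. Its lower bound is for the worst configuration in a class. In the univariate Gaussian setting, Remark~\ref{fixedk} has neither restriction.

For unknown weights, Nguyen, Le, Rinaldo and Ho~\cite{NLRH} show that the exponent of $g_{\min}$ is set by the largest cluster when the clusters are macroscopically separated. Their constants depend on $k$ and on the radius of the parameter set. Gassiat and Naulet~\cite{GN} obtain diameter-free bounds, sharp up to $e^{O(k)}$ over a separated class, for estimating the number of components. These three papers cover multivariate models, which we do not.

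\subsection{Separated means and Fourier methods}
For growing $k$, Moitra's super-resolution theorem~\cite{Moi} implies that separation of order $1/\sqrt{\log k}$ allows polynomial learning on the line. This threshold is optimal in the worst case~\cite{MV}. Qiao et al.~\cite{Qiao} discuss these facts and extend them to low dimensions, using the empirical characteristic function. Under separation, we get a dependence on $k$ that is optimal up to the logarithm, together with the optimal dependence on $\epsilon$.

\begin{corollary}\label{sep}
If $g_{\min}\ge g$, then $Ck\log(k/\delta)\,\epsilon^{-2}e^{C/g^2}$ samples suffice to learn $\mu$ with precision $\epsilon$ and confidence $1-\delta$. If $\mu$ is an arithmetic progression with step $g$, $k>g^{-2}$ and $\epsilon\le\min(1,g)/5$, then $n^*(\mu,\epsilon)\ge ck\,\epsilon^{-2}e^{c/g^2}$.
\end{corollary}

Products of distances to nearby nodes are known to control the conditioning of Fourier matrices; see Kunis and Nagel~\cite{KN} and the multiscale estimates of Li~\cite{Li}. The local PCF is a Gaussian relative of those products.

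\subsection{Randomly spaced means}
Aryan~\cite[\S2.1]{Ar} argued informally that Poisson-like spacing should be much easier than its minimum gap suggests. We can determine the exponent.

\begin{corollary}\label{poisson}
Let the means be $k$ independent uniform points of $[0,k]$, and fix $\gamma>0$. With probability tending to $1$ as $k\to\infty$, for all $\epsilon\le\min(1,g_{\min})/5$,
\[
k^{3-\gamma}\epsilon^{-2}\le n^*(\mu,\epsilon)\le k^{3+\gamma}\epsilon^{-2}.
\]
\end{corollary}

Here $g_{\min}$ is of order $1/k$, far below the threshold $1/\sqrt{\log k}$. No bound depending only on $k$, $\epsilon$ and $g_{\min}$ can be polynomial in this regime.

\subsection{What remains open}
Our constant $a$ is very small, and we have not tried to optimize it. The gap between the dilations in the upper and lower bounds amounts to a factor exponential in the number of neighbors that enter the local PCF. We do not determine the exact loss in precision in Theorem~\ref{lower}(ii), or whether \eqref{main} can be attained in polynomial time. We do not address the conjecture of \cite{Ar} on unequal variances.

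\subsection{Proof Overview}
Let $D$ be the difference between the counting functions of two vectors of means. If both vectors fit the data, then $D*\phi$ is nearly constant locally. We integrate $D$, minus a constant, against an entire function with the same sign changes. Because $D$ is integer-valued, each sign change uses up a mean, and this produces the product of distances.

Testing against a function with prescribed sign changes is the classical Chebyshev--Markov device~\cite{KrN}. Polynomial test functions and the inverse heat operator are used for mixtures in \cite{WY,NLRH}, a Gaussian window in \cite{Qiao}, and minimum distance estimation in \cite{HK}. To obtain constants independent of $k$, we represent a distant sign change $z$ by the factor $1-x^3/z^3$, and we use integrality a second time to identify the constant.

The lower bound is a two-point argument with matched moments, as in \cite{HP,WY,HMLM}. We match the moments by shifting the constant term of the polynomial whose roots are the worst cluster.

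The algorithms of \cite{Ar,HMLM} pass from power sums to a polynomial that vanishes at the means. This amounts to exponentiating a linear statistic. Our algorithm does the same with a Blaschke product in a strip, where distant means are harmless.

\section{Test Functions with Prescribed Sign Changes}

\begin{lemma}\label{test}
Let $f$ be a bounded measurable real function, and let $Z\subset\mathbb R$ be a finite set such that $f(x)\prod_{z\in Z}(x-z)$ is a.e.\ nonnegative or a.e.\ nonpositive. Let $R>0$, and suppose that
\[
\#\{z\in Z:|z|\le t\}\le t^2/36\qquad\text{for all }t\ge R.
\]
Let $0<\ell\le R/2$, and suppose that $|f|\ge\rho$ a.e.\ on an interval $J\subset[-\ell,\ell]$ of length $\ell/2$. Then
\[
\frac{\rho\ell}2\prod_{z\in Z,\ |z|\le R}\frac{\max(|z|,\ell)}{22R}
\le2e^{R^2/7}\int|(f*\phi)(x)|\,e^{-x^2/8}\,dx.
\]
\end{lemma}

\begin{proof}
Consider the entire function
\[
F(\zeta)=e^{-\zeta^2/4}\prod_{z\in Z,\ |z|\le R}\frac{\zeta-z}R\prod_{z\in Z,\ |z|>R}\Big(1-\frac{\zeta^3}{z^3}\Big).
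\]
On the real line it changes sign exactly on $Z$, so $\int|fF|=|\int fF|$.

\emph{Upper bound.} The first product has modulus at most
\[
(1+|\zeta|/R)^{R^2/36}\le e^{R|\zeta|/36}\le e^{(R^2+|\zeta|^2)/72}.
\]
In the second product, the $j$-th smallest value of $|z|$ is at least $6\sqrt j$. Hence
\begin{equation}\label{far}
\sum_{|z|>R}\log\Big(1+\frac{|\zeta|^3}{|z|^3}\Big)
\le\frac{|\zeta|^2}{36}\int_0^\infty\log(1+t^{-3/2})\,dt
=\frac{2\pi}{\sqrt3}\cdot\frac{|\zeta|^2}{36}\le\frac{|\zeta|^2}9.
\end{equation}
As $1/72+1/9=1/8$, we get $|F(x+iy)|\le\exp(R^2/72-x^2/8+3y^2/8)$.

Let $Y,Y'$ be independent standard normals, and put $G(x)=\E F(x+iY)$. Since $\E e^{3Y^2/8}=2$, we have $|G(x)|\le2e^{R^2/72}e^{-x^2/8}$. The law of $Y'+iY$ is rotation invariant, so the mean value property gives
\[
(G*\phi)(x)=\E F(x+Y'+iY)=F(x).
\]
All these integrals converge absolutely. By Fubini's theorem,
\begin{equation}\label{dual}
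\int|fF|=\Big|\int(f*\phi)\,G\Big|\le2e^{R^2/72}\int|f*\phi|\,e^{-x^2/8}\,dx.
\end{equation}

\emph{Lower bound.} Let $x\in J$, so that $|x|\le R/2$. We have $1-t\ge(1+t)^{-2}$ for $0\le t\le1/8$. By \eqref{far}, the second product is therefore at least $e^{-2x^2/9}$, and
\[
|F(x)|\ge e^{-R^2/8}\prod_{|z|\le R}\frac{|x-z|}R.
\]
The average of $\log|x-z|$ over $x\in J$ is smallest when $z$ is the midpoint of $J$, where it equals $\log(\ell/(4e))$. If $|z|\ge2\ell$, the average is also at least $\log(|z|/2)$. In all cases it is at least $\log(\max(|z|,\ell)/22)$. Jensen's inequality gives
\[
\int_J|fF|\ge e^{-R^2/8}\,\frac{\rho\ell}2\prod_{|z|\le R}\frac{\max(|z|,\ell)}{22R}.
\]
We conclude by \eqref{dual} and $1/8+1/72<1/7$.
\end{proof}

\section{From Interval Masses to Means}
The next lemma is deterministic, and it is the core of Theorem~\ref{upper}.

\begin{lemma}\label{stab}
There are absolute constants $a\in(0,1)$ and $K$ with the following property. Suppose that
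\begin{equation}\label{close}
k|\Gamma_\mu(I)-\Gamma_\nu(I)|\le\eta\,(1+k\Gamma_\mu(I))\qquad\text{for every interval }I.
\end{equation}
If $K\eta<\epsilon\LL_{a,\epsilon}(\mu_m)$, then $\min_j|\nu_j-\mu_m|<\epsilon$. If $K\eta<\epsilon\LL_{a,\epsilon}(\mu)$, then $\|\nu-\mu\|<\epsilon$.
\end{lemma}

\begin{proof}
Put
\[
D(x)=\#\{j:\mu_j\le x\}-\#\{j:\nu_j\le x\},\qquad u=D*\phi.
\]
Then $u(y)-u(x)=k(\Gamma_\mu-\Gamma_\nu)([x,y])$. The upward variation of $D$ on an interval is at most the number of $\mu_j$ in that interval. Below, ``mean'' always refers to a coordinate of $\mu$.

\medskip
\emph{Step 1: the local scale.} Fix $x_0\in\mathbb R$ and let $N(t)=\#\{j:|\mu_j-x_0|\le t\}$. Let $s=s(x_0)$ be the least positive integer such that
\[
N(t)\le t^2/144\qquad\text{for all }t\ge R:=12\sqrt s.
\]
If $s\ge2$, minimality gives $t\in[12\sqrt{s-1},R)$ with $N(t)>s-1$. Therefore
\begin{equation}\label{NR}
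N(R)=s\qquad\text{if $s\ge2$ or if $x_0$ is a mean.}
\end{equation}
The inequality $(r+1)^r\le e^rr!$ gives
\begin{equation}\label{Rr}
R^r\le20^r\sqrt{r!}\qquad\text{for }r=s-1.
\end{equation}

Translate so that $x_0=0$. A component with $|\mu_j|>2t+R$ gives mass at most $e^{-\mu_j^2/8}$ to $[-t,t]$, and the $i$-th nearest such mean has modulus at least $12\sqrt i$. Hence $k\Gamma_\mu([-t,t])\le(2t+R)^2/144+1$. By \eqref{close},
\begin{equation}\label{osc}
\int|u(x)-u(0)|\,e^{-x^2/8}\,dx\le Cs\eta.
\end{equation}

\emph{Step 2: sign changes.} Let $f=D-q$ with $q\in\mathbb R$, and let $x^*\in(-1,1)$ be a continuity point of $f$ with $f(x^*)\ne0$. To each interval on which $f$ vanishes, assign the last nonzero sign that $f$ had on the way there from $x^*$. Elsewhere use the sign of $f$. Let $Z$ be the finite set of points where the resulting sign changes. Then $f$ and $Z$ satisfy the sign hypothesis of Lemma~\ref{test}. Moreover:
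\begin{quote}
$(*)$ If $x_-<x^*<x_+$ and $(x_-,x_+)$ contains $p$ points of $Z$, then $f$ takes nonzero values of alternating signs at $p+1$ points of $(x_-,x_+)$.
\end{quote}
Indeed, take $x^*$ together with a point just beyond each of these $p$ points, as seen from $x^*$.

At least $(p-1)/2$ of the alternations in $(*)$ are upward, and each of those requires a mean. So $\#(Z\cap[-t,t])\le2N(t)+1\le t^2/36$ for $t\ge R$. Thus Lemma~\ref{test} applies, and its product has at most $2s+1$ factors.

\medskip
\emph{Step 3: $u$ is close to an integer.} Let $\rho=\operatorname{dist}(u(0),\mathbb Z)$, and suppose that $\rho>0$. Since $D$ is integer-valued, $f=D-u(0)$ satisfies $|f|\ge\rho$ everywhere. Lemma~\ref{test} with $\ell=R/2$, together with \eqref{osc}, gives $\rho\,44^{-2s-1}\le Ce^{21s}s\eta$. So there is an absolute constant $K_1\ge1$ such that
\begin{equation}\label{integer}
\operatorname{dist}(u(x_0),\mathbb Z)\le K_1^{s(x_0)}\eta\qquad\text{for every }x_0\in\mathbb R.
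\end{equation}

\emph{Step 4: locating one mean.} Take $x_0=\mu_m=0$. Let $q$ be an integer nearest to $u(0)$, and let $f=D-q$. By \eqref{osc} and \eqref{integer},
\begin{equation}\label{small}
\int|f*\phi|\,e^{-x^2/8}\,dx\le C(s+K_1^s)\eta.
\end{equation}
Set $\nu_i=-\infty$ for $i\le0$ and $\nu_i=+\infty$ for $i>k$. Suppose that $|\nu_{m-q}|\ge\epsilon$. If $\nu_{m-q}\ge\epsilon$, then $f\ge1$ on $(0,\epsilon)$. If $\nu_{m-q}\le-\epsilon$, then $f\le-1$ on $(-\epsilon,0)$. In either case we may construct $Z$ as in Step 2, with $|x^*|<\epsilon/2$.

Let $\ell$ be the largest number in $[\epsilon,R/2]$ such that $|f|\ge1$ a.e.\ on at least one of the intervals $(\ell/2,\ell)$ and $(-\ell,-\ell/2)$. It exists because the set of such numbers is closed and contains $\epsilon$. List $Z\cap[-R,R]$ as $z_1,\dots,z_p$ in order of increasing modulus, and put $d_j=\infty$ for $j\ge k$. We claim that
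\begin{equation}\label{interlace}
\max(2|z_j|,\ell)\ge\min(d_j,R/2)\qquad(1\le j\le p).
\end{equation}

If this fails, choose $t$ with $\max(2|z_j|,\ell)<t<\min(d_j,R/2)$. By the maximality of $\ell$, the integer-valued function $f$ vanishes at continuity points $x_-\in(-t,-t/2)$ and $x_+\in(t/2,t)$. The points $z_1,\dots,z_j$ lie between them. By $(*)$ and integrality, the total variation of $f$ on $[x_-,x_+]$ is at least $2j+2$. Exactly half of it is upward, since $f(x_-)=f(x_+)$. Hence $N(t)\ge j+1$, which means $d_j\le t$. This contradiction proves \eqref{interlace}.

Since also $\ell\ge\epsilon$, we obtain
\[
\frac{\max(|z_j|,\ell)}R\ge\frac14\min\Big(1,\frac{\max(d_j,\epsilon)}R\Big).
\]
By \eqref{NR}, we have $d_j\le R$ exactly when $j\le r:=s-1$. Apply Lemma~\ref{test} with $\rho=1$, and use \eqref{small} and $p\le2s+1$. If $p<r$, the missing factors are at most $1$ and may be inserted. This yields
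\[
\frac\epsilon2\,88^{-2s-1}\prod_{j=1}^r\frac{\max(d_j,\epsilon)}R\le Ce^{21s}(s+K_1^s)\eta.
\]
By \eqref{Rr}, there is an absolute constant $K_2$ with
\[
\epsilon\prod_{j=1}^r\frac{\max(d_j,\epsilon)}{\sqrt j}\le K_2^{r+1}\eta.
\]
Set $a=1/\max(K_2,40K_1)$ and $K=\max(K_2,2K_1)$. The last inequality implies $\epsilon\LL_{a,\epsilon}(\mu_m)\le K\eta$. We have therefore shown that
\begin{equation}\label{shift}
K\eta<\epsilon\LL_{a,\epsilon}(\mu_m)\quad\Longrightarrow\quad|\nu_{m-q}-\mu_m|<\epsilon,
\end{equation}
where $q$ is an integer nearest to $u(\mu_m)$. In particular $1\le m-q\le k$ in that case. This is the first assertion.

\medskip
\emph{Step 5: the labels.} Assume that $K\eta<\epsilon\LL_{a,\epsilon}(\mu)$, and take any $x_0$. If $s=s(x_0)\ge2$, then by \eqref{NR} there are $s$ means at mutual distances at most $2R$. So \eqref{Rr} gives
\[
\LL_{a,\epsilon}(\mu)\le(40a)^{s-1}\le K_1^{1-s},
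\]
which also holds for $s=1$. By \eqref{integer},
\[
\operatorname{dist}(u(x_0),\mathbb Z)\le K_1\eta/\LL_{a,\epsilon}(\mu)<1/2.
\]
The function $u$ is continuous and tends to $0$ at $-\infty$, so $|u|<1/2$ everywhere. Thus $q=0$ in \eqref{shift} for every $m$.
\end{proof}

We will use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{Mas}: the empirical distribution function of $n$ i.i.d.\ samples is uniformly within $t$ of the true one, except with probability at most $2e^{-2nt^2}$.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\hat\Gamma$ be the empirical measure, and define
\[
\Delta(\nu)=\sup_{I\text{ interval}}\frac{k|\hat\Gamma(I)-\Gamma_\nu(I)|}{1+k\Gamma_\nu(I)}.
\]
This is continuous in $\nu$. Let $\hat\mu$ be the first vector, in a fixed enumeration of the sorted rational vectors, with $\Delta(\hat\mu)\le\inf\Delta+1/n$.

Put $\lambda=\log(k/\delta)$. We may assume that $n\ge Ck\lambda$ with $C$ large, since otherwise \eqref{main} never holds. Divide $\mathbb R$ into intervals $J_1,\dots,J_k$ of $\Gamma_\mu$-mass $1/k$, and let $n_i$ be the number of samples in $J_i$. Apply Bernstein's inequality to each $n_i$. Then apply the DKW inequality inside each $J_i$, conditionally on $n_i$. With probability at least $1-\delta$, for all $i$ and all intervals $I\subset J_i$,
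\[
|n_i-n/k|\le C\sqrt{n\lambda/k},\qquad|n\hat\Gamma(I)-n_ik\Gamma_\mu(I)|\le C\sqrt{n_i\lambda}.
\]
On this event, $k|\hat\Gamma(I)-\Gamma_\mu(I)|\le C\sqrt{k\lambda/n}$ for all such $I$. An arbitrary interval $I$ meets at most $2+k\Gamma_\mu(I)$ of the $J_i$. So both $\Delta(\mu)$ and $\Delta(\hat\mu)$ are at most $\eta/4$, where $\eta=C\sqrt{k\lambda/n}\le1$.

For any interval $I$, the number $w=k|\Gamma_\mu(I)-\Gamma_{\hat\mu}(I)|$ then satisfies $w\le\frac\eta4(2+2k\Gamma_\mu(I)+w)$. This gives \eqref{close} with $\nu=\hat\mu$, and Lemma~\ref{stab} proves both parts of the theorem.
\end{proof}

\section{Perturbing the Worst Cluster}

\begin{lemma}\label{pert}
Let $T$ be a set of $r+1$ indices containing $m$, and let $0<h\le1/2$. Suppose that each $\mu_j$ with $j\in T$ is at distance more than $2h$ from all other means, and satisfies $|\mu_j-\mu_m|\le\sqrt r/4$. Then there is $\nu$ with $\|\nu-\mu\|=h$ and
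\[
\chi^2(\Gamma_\nu\,\|\,\Gamma_\mu)\le\frac{6h^2}k\cdot\frac{16^r}{r!}\prod_{j\in T\setminus\{m\}}(\mu_j-\mu_m)^2.
\]
\end{lemma}

\begin{proof}
Assume that $\mu_m=0$, and let $P(x)=\prod_{j\in T}(x-\mu_j)$. Among the values $P(\mu_j\pm h)$ with $j\in T$, let $\tau$ be one of least modulus. Then
\begin{equation}\label{tau}
\tau^2\le|P(h)P(-h)|\le h^2\prod_{j\in T\setminus\{m\}}\mu_j^2.
\end{equation}
The intervals $[\mu_j-h,\mu_j+h]$, $j\in T$, are disjoint, and $P$ has opposite signs at the two ends of each. For $t$ between $0$ and $\tau$, the polynomial $P-t$ therefore has a root $\nu_j(t)$ in each of them. These are all its roots, so they are simple, and $\nu_j'(t)=1/P'(\nu_j(t))$.

Put $\nu_j=\nu_j(\tau)$ for $j\in T$, and $\nu_j=\mu_j$ otherwise. The order of the means is preserved. By the choice of $\tau$, one root reaches an endpoint of its interval, so $\|\nu-\mu\|=h$.

For a smooth function $\psi$,
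\[
\frac d{dt}\sum_{j\in T}\psi(\nu_j(t))=\sum_{j\in T}\frac{\psi'(\nu_j(t))}{P'(\nu_j(t))}
\]
is the divided difference of $\psi'$ at the $r+1$ roots. By the Hermite--Genocchi formula, it equals $1/r!$ times the expectation of $\psi^{(r+1)}$ at a uniformly random convex combination of the roots. Integrate in $t$, with $\psi=\phi(x-\cdot)$. The densities of $\Gamma_\nu$ and $\Gamma_\mu$ then differ at $x$ by
\[
\frac\tau{k\,r!}\,\E\big[H_{r+1}(x-\xi)\,\phi(x-\xi)\big].
\]
Here $H_{r+1}$ is the monic Hermite polynomial, and $\xi$ is a random variable whose law does not depend on $x$. It satisfies $\xi^2\le(\sqrt r/4+h)^2\le r/8+1/2$.

For fixed $\xi$, $s=r+1$ and a standard normal $Y$, we have
\[
\int\frac{H_s(x-\xi)^2\phi(x-\xi)^2}{\phi(x)}\,dx
=e^{\xi^2}\E H_s(Y+\xi)^2
=e^{\xi^2}s!\sum_{i=0}^s\binom si\frac{\xi^{2i}}{i!}\le s!\,2^se^{2\xi^2}.
\]
The density of $\Gamma_\mu$ is at least $\phi/k$. By Jensen's inequality,
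\[
\chi^2(\Gamma_\nu\,\|\,\Gamma_\mu)\le\frac{\tau^2}{k\,r!}(r+1)2^{r+1}e^{r/4+1}\le\frac{6\tau^216^r}{k\,r!}.
\]
Now use \eqref{tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By the Bretagnolle--Huber inequality~\cite[Lemma 2.6]{Tsy}, the two error probabilities of any test between laws $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$. Recall also that $\mathrm{KL}\le\chi^2$. An algorithm that learns two vectors at distance $h$ with precision $h/2$ gives a test between them. So it needs $n\ge\log(1/(4\delta))/\chi^2$, and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$.

(i) Let $m$ and $r$ attain $\LL_4(\mu)$. Let $T$ consist of $m$ and the indices of its $r$ nearest neighbors. By \eqref{last}, Lemma~\ref{pert} applies with $h=2\epsilon$. It gives $\chi^2\le24\epsilon^2\LL_4(\mu)^2/k$.

(ii) Let $m$ and $r$ attain $\LL_{8,\epsilon}(\mu)$. Define $T$ in the same way, breaking ties so that its indices are consecutive. Spread the means by setting
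\[
\mu'_j=\mu_j+\epsilon\max\Big(-1,\min\Big(1,\frac{j-m}{r+1}\Big)\Big).
\]
Each $\mu'_j$ with $j\in T$ is at distance at least $\epsilon/(r+1)$ from the other coordinates of $\mu'$. For $j\in T\setminus\{m\}$, \eqref{last} gives
\[
|\mu'_j-\mu'_m|\le2\max(|\mu_j-\mu_m|,\epsilon)\le\sqrt r/4.
\]
Apply Lemma~\ref{pert} to $\mu'$ with $h=\epsilon/(4r+4)$. We obtain $\nu$ with $\|\nu-\mu'\|=h$ and $\chi^2(\Gamma_\nu\|\Gamma_{\mu'})\le\epsilon^2\LL_{8,\epsilon}(\mu)^2/k$. Both $\mu'$ and $\nu$ are within $2\epsilon$ of $\mu$.
\end{proof}

\section{Approximating a Blaschke Product Using Samples}
In this section we assume \eqref{fastn} with $C$ large, and we set
\[
y=\sqrt{\log n},\qquad h=\frac\epsilon{y^2},\qquad b(z)=\tanh\frac{\pi z}{4y},\qquad B(z)=\prod_{j=1}^kb(z-\mu_j).
\]
We will use the identities
\begin{equation}\label{tanh}
\tanh(v+iv')=\frac{\sinh2v+i\sin2v'}{\cosh2v+\cos2v'},\qquad
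|\tanh(v+iv')|^2=\frac{\cosh2v-\cos2v'}{\cosh2v+\cos2v'}.
\end{equation}
They show that $B$ is bounded and analytic on the strip $|\Im z|\le y$. Its boundary values are $B(t\pm iy)=e^{\pm i\Theta(t)}$, where $\Theta(t)=\sum_j\theta(t-\mu_j)$ and
\[
\theta(t)=\operatorname{arccot}\sinh\frac{\pi t}{2y}=\frac\pi2-\int_0^\infty\frac{\sin\xi t}{\xi\cosh y\xi}\,d\xi.
\]
Here $\operatorname{arccot}$ takes values in $(0,\pi)$. The second equality follows by integrating the Fourier transform of $1/\cosh$.

The phase $\Theta$ is linear in the mixture, so it can be estimated directly. Let $\kappa$ be the continuous function equal to $1$ on $[0,y/2]$, linear on $[y/2,y]$, and zero beyond $y$. Define
\[
w(\xi)=\frac{\kappa(\xi)e^{\xi^2/2}}{\cosh y\xi},\qquad
\tilde\theta(t)=\frac\pi2-\int_0^\infty w(\xi)\frac{\sin\xi t}\xi\,d\xi,\qquad
\hat\Theta(t)=\frac kn\sum_{i=1}^n\tilde\theta(t-X_i).
\]
Let $\hat B$ be the Poisson integral, in the strip, of the boundary values $e^{\pm i\hat\Theta(t)}$ at $t\pm iy$.

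\begin{lemma}\label{Bhat}
With probability at least $1-\delta/2$, we have $|\hat B-B|\le Ck\sqrt{\log(1/\delta)/n}$ throughout the strip.
\end{lemma}

\begin{proof}
We have $|w(\xi)|\le2e^{-y\xi/2}$ and $|w'(\xi)|\le8ye^{-y\xi/2}$. Plancherel's theorem, applied to the even extension of $w$, gives $\|\tilde\theta'\|_2\le Cy^{-1/2}$ and $\|t\tilde\theta'\|_2\le Cy^{1/2}$. By Cauchy--Schwarz,
\begin{equation}\label{BV}
\int_{|t|>M}|\tilde\theta'|\le C\sqrt{y/M}\quad(M>0),\qquad\int_{\mathbb R}|\tilde\theta'|\le C.
\end{equation}
Integration by parts and the DKW inequality now give $\sup|\hat\Theta-\E\hat\Theta|\le Ck\sqrt{\log(1/\delta)/n}$ with the stated probability.

Convolution with $\phi$ multiplies $\sin\xi t$ by $e^{-\xi^2/2}$. Hence
\[
\sup|\E\hat\Theta-\Theta|\le k\int_{y/2}^\infty\frac{2e^{-y\xi}}\xi\,d\xi\le\frac{4k}{\sqrt n}.
\]
Finally, $B$ is the Poisson integral of its own boundary values, so $|\hat B-B|\le\sup|\hat\Theta-\Theta|$.
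\end{proof}

We read off the means from the argument of $B$ on the line $\Im z=h$. Put
\[
\alpha(t)=\operatorname{arccot}\frac{\sinh(\pi t/2y)}{\sin(\pi h/2y)},\qquad
V(x)=\sum_{j=1}^k\Big(1-\frac{\alpha(x-\mu_j)}\pi\Big).
\]
By \eqref{tanh}, $\alpha(t)=\arg b(t+ih)$. So $V(x)\equiv k-\frac1\pi\arg B(x+ih)\pmod2$.

\begin{lemma}\label{line}
For every real $x$ we have $|B(x+ih)|\ge\epsilon n^{-1/4}$ and $0\le V'(x)\le k/(2h)$. Moreover,
\begin{equation}\label{count}
\#\{j:\mu_j\le x-\epsilon/2\}-\tfrac18\le V(x)\le\#\{j:\mu_j<x+\epsilon/2\}+\tfrac18.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=1+\log(1/\LL_{20,\epsilon}(\mu))$. By \eqref{fastn}, we may assume that $y^2/L$ exceeds any prescribed absolute constant.

Suppose that an interval of length $\sqrt L$ contains $r+1\ge2$ means. Using $r!\ge(r/e)^r$ in the definition of the local PCF, we get $e^{-L}<(400eL/r)^{r/2}$. This forces $r<400e^3L$. So every interval of length $y$ contains at most $Cy\sqrt L$ means.

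Next fix $m$, and let $r\le Cy\sqrt L$ be the number of $j$ with $d_j\le y$. Using $\log t\le2\sqrt t$, we find
\[
\prod_{j=1}^r\frac{\max(d_j,\epsilon)}y\ge e^{-L}\frac{\sqrt{r!}}{(20y)^r}\ge\exp(-L-33y\sqrt r).
\]
Consequently, for an absolute constant $\gamma>0$ as small as we wish, we may assume that every interval of length $y$ contains at most $\gamma y^2$ means, and that the last product is at least $e^{-\gamma y^2}$ for every $m$.

\emph{The modulus.} By \eqref{tanh},
\[
|b(t+ih)|\ge\max\big(\tanh(\pi|t|/4y),\ \tan(\pi h/4y)\big).
\]
Let $\mu_m$ be a mean nearest to $x$. A mean at distance $d_j$ from $\mu_m$ is then at distance at least $d_j/2$ from $x$. We bound the factors of $|B(x+ih)|$ in three groups.
\begin{itemize}
\item The factor belonging to $\mu_m$ is at least $\epsilon/(2y^3)$.
\item There are at most $2\gamma y^2$ factors with $d_j\le y$. Each is at least $c\max(d_j/y,\epsilon/y^3)\ge c(\max(d_j,\epsilon)/y)^3$.
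\item The other factors have product at least $\prod_{l\ge1}\tanh(\pi l/8)^{2\gamma y^2}\ge e^{-C\gamma y^2}$.
\end{itemize}
Hence $|B(x+ih)|\ge\epsilon(2y^3)^{-1}e^{-C\gamma y^2}\ge\epsilon n^{-1/4}$, for $\gamma$ small and $n$ large.

\emph{The argument.} Differentiating $\alpha$ gives
\[
0\le-\alpha'\le\frac\pi{2y\sin(\pi h/2y)}\le\frac\pi{2h},
\]
which bounds $V'$. For $t\ge\epsilon/2$, the inequality $v/\sinh v\le2e^{-v/2}$ gives
\[
\alpha(t)=\pi-\alpha(-t)\le\frac{\pi h/2y}{\sinh(\pi t/2y)}\le\frac4{y^2}\,e^{-\pi t/4y}.
\]
The sum of these errors over the means with $|x-\mu_j|\ge\epsilon/2$ is at most $C\gamma\le1/8$. Each remaining term of $V(x)$ lies in $(0,1)$. This proves \eqref{count}.
\end{proof}

\textbf{Description of the algorithm.} Let $\mathcal G$ be the set of multiples of $h/(2k)$ that lie within distance $3$ of some sample. Visit the points $x\in\mathcal G$ from left to right. At each one, compute $\hat B(x+ih)$ to within $1/n$. Let $\hat V(x)$ be the number congruent to $k-\frac1\pi\arg\hat B(x+ih)$ modulo $2$ that is nearest to the previous value of $\hat V$, starting from the value $0$. For each $m$, output as $\hat\mu_m$ the first $x\in\mathcal G$ with $\hat V(x)\ge m-1/2$.

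\begin{proof}[Proof of Theorem~\ref{fast}]
Every mean has a sample within distance $1$, except with probability at most $ke^{-n/(2k)}\le\delta/2$. Assume this, together with the conclusion of Lemma~\ref{Bhat}. By Lemma~\ref{line} and \eqref{fastn}, the computed value of $\hat B(x+ih)$ is within $|B(x+ih)|/10$ of $B(x+ih)$. It therefore determines $V(x)$ modulo $2$ to within $1/10$.

The set $\mathcal G$ contains every multiple of $h/(2k)$ within distance $2$ of a mean. So its first point is at most $\mu_1-1$, and $0\le V\le1/8$ there. Let $x<x'$ be successive points of $\mathcal G$. Either $x'-x=h/(2k)$, or no mean lies within distance $1$ of $[x,x']$. In both cases Lemma~\ref{line} gives $0\le V(x')-V(x)\le1/4$. By induction the algorithm always selects the correct representative, and $|\hat V-V|\le1/10$ on $\mathcal G$.

By \eqref{count}, $\hat V(x)\ge m-1/2$ implies $x>\mu_m-\epsilon/2$. Also by \eqref{count}, the first multiple of $h/(2k)$ that is at least $\mu_m+\epsilon/2$ satisfies $\hat V\ge m-1/2$, and this point belongs to $\mathcal G$. Hence $|\hat\mu_m-\mu_m|<\epsilon$.

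It remains to count operations. We have $|\mathcal G|\le Cnk/h=n^{O(1)}$. The Poisson kernel of the strip at height $h\le y/2$ is an elementary function, has bounded derivative, and decays like $e^{-\pi|t|/2y}$. The function $\hat\Theta$ is $Ck$-Lipschitz. So a Riemann sum with $n^{O(1)}$ terms evaluates $\hat B(x+ih)$ to within $1/n$, given values of $\tilde\theta$ to within $n^{-3}$. For $|t|\le n^7$, such a value of $\tilde\theta(t)$ is again given by a Riemann sum with $n^{O(1)}$ terms. For $|t|>n^7$, \eqref{BV} allows us to use the limits $\tilde\theta(+\infty)=0$ and $\tilde\theta(-\infty)=\pi$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{char}]
The lower bound is Theorem~\ref{lower}(i). If $\|\nu-\mu\|\le2\epsilon$, then passing from $\mu$ to $\nu$ changes each $d_j$ by at most $4\epsilon$. So it changes $\max(d_j,\epsilon)$ by a factor of at most $5$. Thus $\LL_{a,\epsilon}(\nu)\ge\LL_{a/5}(\mu)$ and $\LL_{20,\epsilon}(\nu)\ge\LL_4(\mu)$. Theorems~\ref{upper} and~\ref{fast} give the two upper bounds. The last assertion follows from Theorem~\ref{fast}, because $k/(\epsilon\LL_4(\mu))\le Cn^*(\mu,\epsilon)$ by the lower bound.
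\end{proof}

\begin{proof}[Proof of Corollary~\ref{sep}]
Separation gives $d_j\ge jg/2$. Hence
\[
\LL_{a,\epsilon}(\mu)^{-2}\le\max_r\frac{(2/(ag))^{2r}}{r!}\le e^{4/(ag)^2},
\]
and Theorem~\ref{upper} applies. For the progression, $d_j\le jg$. Taking $r=\lfloor1/(64g^2)\rfloor<k$ gives $\LL_4(\mu)\le(4g\sqrt r)^r\le2^{-r}$, and Corollary~\ref{char} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{poisson}]
The probability that $g_{\min}>t$ is $(1-(k-1)t/k)_+^k\le e^{-(k-1)t}$. So $\LL_4(\mu)\le4g_{\min}\le4(\log k)/k$ with probability tending to $1$. Corollary~\ref{char} gives the lower bound.

For the upper bound, let $U_1,\dots,U_k$ be the unsorted means. Put $\beta=a/5$, and fix $p\in(0,1)$. By \eqref{last},
\[
\LL_\beta(U_1)^{-p}\le\sum_{r\ge0}\frac{(r!)^{p/2}}{\beta^{rp}}\sum_{\substack{S\subset\{2,\dots,k\}\\|S|=r}}\ \prod_{j\in S}\frac{\mathbf 1\{|U_j-U_1|\le\sqrt r/\beta\}}{|U_j-U_1|^p}.
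\]
Given $U_1$, the factors in the product are independent. Each has expectation at most $2(\sqrt r/\beta)^{1-p}/(k(1-p))$. Therefore
\[
\E\,\LL_\beta(U_1)^{-p}\le\sum_{r\ge0}\frac{r^{r/2}}{r!}\Big(\frac2{\beta(1-p)}\Big)^r=:C_p<\infty,
\]
uniformly in $k$. By Markov's inequality and a union bound, $\LL_\beta(\mu)\le k^{-1-\gamma/3}$ has probability at most $C_pk^{1-p(1+\gamma/3)}$. This tends to $0$ if $p$ is close enough to $1$. Corollary~\ref{char} finishes the proof.
\end{proof}

\appendix
\section{Appendix}
\subsection{Comparing the Two Factors}
Let $\Gamma_\mu$ be centered, with distinct means and variance $\sigma^2$. We check that $1/\LL_a(\mu_m)\le C^kA_m/\mathcal P(\mu_m)$. By definition,
\[
\frac{\mathcal P(\mu_m)}{\LL_a(\mu_m)}=\max_{0\le r<k}a^{-r}\sqrt{r!}\;d_{r+1}\cdots d_{k-1}.
\]
Since $\sigma\ge1$, we have $\sum_jd_j^2=k(\mu_m^2+\sigma^2-1)\le k\sigma^2(1+\mu_m^2)$. The inequality of arithmetic and geometric means gives
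\[
d_{r+1}\cdots d_{k-1}\le e^{k/2}\big(\sigma^2(1+\mu_m^2)\big)^{(k-1-r)/2}.
\]
Also $\sqrt{r!}\le r^{r/2}\le\sigma^re^{r^2/(2\sigma^2)}$. Multiplying these bounds, we get
\[
\frac{\mathcal P(\mu_m)}{\LL_a(\mu_m)}\le C^k\sigma^{k-1}(1+\mu_m^2)^{(k-1)/2}e^{k^2/(2\sigma^2)}\le\frac{C^kA_m}\sigma,
\]
which proves the claim with a factor $\sigma$ to spare.

\end{document}
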